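# On the Sparsity Threshold for Well-Conditioned Multiobjective Optimization Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to determine how much of the Pareto front of a Multiobjective Program with Cardinality Constraints (MOPCaC) can be reached in polynomial time. We consider $r$ objectives, $m$ inequality constraints, $p$ affine equations and a box containing the origin. The objectives and inequality constraints are assumed to have known lower and upper curvature bounds on sparse vectors, with ratio $\kappa$. Given a target that is met by some feasible point with $s$ nonzero components, we compute in polynomial time a point with at most
$$\lceil\kappa s\rceil+r+m+p-1$$
nonzero components that meets the target and the constraints within a prescribed tolerance. No constraint qualification is needed. We then show that the bound is sharp. For one objective in high dimension, polynomially many gradient evaluations cannot lower $\kappa s$ by more than an additive constant. For $r$ objectives and fixed $\delta>0$, no polynomial-time algorithm achieves $(1-\delta)(\kappa s+r)$ unless NP = RP.

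**Keywords:** Multiobjective optimization, Cardinality constraints, Global optimality conditions, Restricted strong convexity, Computational complexity.

**AMS Subject Classification:** 90C29, 90C26, 90C46, 90C60

## 1 Introduction

This paper concerns multiobjective optimization problems whose solutions may have only a limited number of nonzero components, as in portfolio selection with few assets or regression with few features. Garmanjani, Krulikovski and Ramos [10] derived stationarity conditions and constraint qualifications (CQs) for these problems from the continuous reformulation of [5]. Lapucci and Mansueto [14] gave further necessary conditions and descent methods. The conditions of [10] do not bound the distance from a stationary point to the Pareto front (Example 2.1), and weighted sums can miss whole parts of that front [1]. We ask which global guarantee can be obtained efficiently.

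The problem is NP-hard even for one objective [18]. The usual remedy is to compare the output with the best point having $s$ nonzero components, while allowing the output more than $s$. Let $\kappa$ be the condition number of the objective on sparse vectors. Greedy methods and hard thresholding need $O(\kappa s\log(1/\varepsilon))$ or $O(\kappa^2s)$ components [13, 20]. Liu and Barber [16] showed that the best iterative thresholding rules need about $(2\kappa-1)s$. Axiotis and Sviridenko [3, 4] obtained $O(\kappa s)$ by adaptive regularization, with somewhat different definitions of $\kappa$. The barrier to a smaller power of $\kappa$ for least squares is studied in [15].

Less is known with constraints or several objectives. Thresholding has been analyzed over support-preserving sets [7]. Averaging solutions of several weighted-sum problems multiplies the sparsity by the number of solutions averaged. Askari, d'Aspremont and El Ghaoui [2] obtained an additive loss, of about the rank of the data matrix, for a ridge-regularized scalar problem.

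We prove that, under known restricted curvature bounds (Assumption 2.1), the sparsity $\lceil\kappa s\rceil+r+m+p-1$ suffices in polynomial time. Thus each further objective or constraint costs one component, whatever the value of $\kappa$. To our knowledge this is the first guarantee of this kind for MOPCaC. For one objective it gives $\lceil\kappa s\rceil$, about half the limit for thresholding methods when $\kappa$ is large. We also prove matching lower bounds, in the oracle model for the term $\kappa s$ and assuming NP $\ne$ RP for the sum $\kappa s+r$.

Several of our tools are known. They are the perspective relaxation [9], its rounding by a linear program [2], the use of a rounding procedure to generate cuts [6], and the hidden-set method for oracle lower bounds [19]. The step that joins the first three is Lemma 3.2. If the functions are linearized at a suitable truncation of the relaxed point, then the lower curvature bound pays for the entire cost of rounding, in all functions at once.

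The remaining sections are arranged as follows. Section 2 states the problem and introduces two convex models of it. Section 3 proves a multiplier rule that certifies global bounds. Section 4 gives the algorithms and two applications. Section 5 proves the lower bounds, and Section 6 collects final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_0$ for the number of nonzero components of $x$. A vector is $s$-sparse if $\|x\|_0\le s$. The all-ones vector is $e$, the indicator vector of $S$ is $e_S$, and $x*y$ is the componentwise product. Inequalities and minima of vectors are componentwise. For a diagonal matrix $D\succeq0$, we put $\|x\|_D^2=x^TDx$.

## 2 Problem statement

Let $B=\{x\in\mathbb R^n\mid a\le x\le b\}$, where $a\le0\le b$. For an integer $\alpha\ge1$, let $B_\alpha$ be the set of $\alpha$-sparse points of $B$. We consider the MOPCaC
$$
\begin{array}{ll}
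\underset{x}{\text{minimize}} & F(x)\equiv(f_1(x),\dots,f_r(x))^T\\
\text{subject to} & g(x)\le0,\quad h(x)=0,\quad x\in B_\alpha,
\end{array}\tag{1}
$$
where $F$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $h:\mathbb R^n\to\mathbb R^p$ is affine. Put $q=r+m+p$. Given a *target* $v\in\mathbb R^r$, write
$$\phi=(f_1-v_1,\dots,f_r-v_r,g_1,\dots,g_m).$$

**Assumption 2.1** *There are $\kappa\ge1$ and diagonal matrices $D_j=\mathrm{Diag}(d_{j1},\dots,d_{jn})\succeq0$ such that, for all $j$ and all $\xi,x\in B_\alpha$,*
$$\tfrac12\|x-\xi\|_{D_j}^2\le\phi_j(x)-\phi_j(\xi)-\nabla\phi_j(\xi)^T(x-\xi)\le\tfrac\kappa2\|x-\xi\|_{D_j}^2.\tag{2}$$

When $D_j$ is a positive multiple of the identity, (2) is the usual restricted strong convexity and smoothness. Here each function may have its own diagonal scaling. For affine functions we take $D_j=0$. No convexity is required away from sparse vectors.

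**Definition 2.1** *Let $s>0$ be real. The target $v$ is* $s$-attainable *if there are finitely many points $x^l\in B_\alpha$ and weights $\tau_l\ge0$ with sum one such that*
$$\sum_l\tau_l\|x^l\|_0\le s,\qquad\sum_l\tau_l\phi(x^l)\le0,\qquad\sum_l\tau_lh(x^l)=0.$$

The main case is that of a single $s$-sparse feasible point $x^*$ with $F(x^*)\le v$. In particular, every point of the Pareto front for a cardinality bound $s\le\alpha$ is $s$-attainable, whether or not it minimizes a weighted sum. We relate $s$ and $\alpha$ by
$$\alpha\ge\lceil\kappa s\rceil+q-1.\tag{3}$$

Stationarity alone gives no comparison with sparser points, even when $\kappa=1$.

**Example 2.1** Let $n=\alpha+1$, $T\ge1$, $B=[-2T,2T]^n$, and let every objective equal $\frac12\|x-(1,\dots,1,T)\|^2$. The point $(1,\dots,1,0)$ is locally Pareto optimal and strong CaC-S-stationary in the sense of [10]. Its objective values are $T^2/2$, while those of the $1$-sparse point $(0,\dots,0,T)$ are $\alpha/2$.

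We now introduce the relaxation. Let
$$\mathcal R=\{(x,z)\mid0\le z\le e,\ \ a*z\le x\le b*z\}.$$
If $(x,z)\in\mathcal R$, then $x\in B$, and $z_i=0$ implies $x_i=0$. Moreover, $(x,w)\in\mathcal R$ whenever $z\le w\le e$. With the convention $0^2/0=0$, the function $x_i^2/z_i$ is convex and continuous on $\mathcal R$. For $\xi\in B$, put
$$Q_i^\xi(x,z)=\frac{x_i^2}{z_i}-2\xi_ix_i+\xi_i^2,$$
and define the *lower* and *upper models*
$$
\begin{aligned}
L_j^\xi(x,z)&=\phi_j(\xi)+\nabla\phi_j(\xi)^T(x-\xi)+\frac12\sum_id_{ji}Q_i^\xi(x,z),\\
U_j^\xi(x,z)&=\phi_j(\xi)+\nabla\phi_j(\xi)^T(x-\xi)+\frac\kappa2\sum_id_{ji}Q_i^\xi(x,z).
\end{aligned}
$$
Both are convex in $(x,z)$, and both equal $\phi_j(x)$ when $\phi_j$ is affine. Finally, consider the polytope
$$\mathcal P=\{(x,z)\in\mathcal R\mid e^Tz\le s,\ \ h(x)=0,\ \ \phi_j(x)\le0\text{ for all affine }\phi_j\}.$$

**Lemma 2.1** *Let Assumption 2.1 hold and let $v$ be $s$-attainable. Then there is $(x^*,z^*)\in\mathcal P$, with $x^*=\sum_l\tau_lx^l$, such that $L_j^\xi(x^*,z^*)\le0$ for all $j$ and all $\xi\in B_\alpha$.*

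*Proof.* Let $z^l$ be the indicator vector of the support of $x^l$. Then $(x^l,z^l)\in\mathcal R$ and $Q_i^\xi(x^l,z^l)=(x_i^l-\xi_i)^2$. The first inequality in (2) gives $L_j^\xi(x^l,z^l)\le\phi_j(x^l)$. Take $z^*=\sum_l\tau_lz^l$ and use convexity. ■

## 3 A global multiplier rule for MOPCaC

We need two lemmas. The first turns a relaxed point into a sparse point whose values are bounded by the upper models.

**Lemma 3.1** *Let Assumption 2.1 hold. Let $\xi\in B_\alpha$ and $(x,w)\in\mathcal R$, with $\lceil e^Tw\rceil+q-1\le\alpha$. By solving one linear program we obtain $y\in B$ such that*
$$\|y\|_0\le\lceil e^Tw\rceil+q-1,\qquad h(y)=h(x),\qquad\phi_j(y)\le U_j^\xi(x,w)\quad\text{for all }j.$$

*Proof.* Put $u_i=x_i/w_i$ if $w_i>0$, and $u_i=0$ otherwise. Then $u\in B$ and $x=w*u$. For $\pi\in[0,1]^n$ define the affine functions
$$\Lambda_j(\pi)=\phi_j(\xi)+\nabla\phi_j(\xi)^T(\pi*u-\xi)+\frac\kappa2\sum_id_{ji}\big[\pi_i(u_i-\xi_i)^2+(1-\pi_i)\xi_i^2\big].$$
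At $\pi=w$ the bracket equals $Q_i^\xi(x,w)$, so $\Lambda_j(w)=U_j^\xi(x,w)$. Let $\pi$ be an optimal vertex of
$$\min\{e^T\pi\mid0\le\pi\le e,\ \ \Lambda_j(\pi)\le\Lambda_j(w)\ \forall j,\ \ h(\pi*u)=h(x)\},$$
and set $y=\pi*u\in B$. Since $w$ is feasible, $e^T\pi\le e^Tw$.

There are $q$ constraints besides the bounds, so at most $q$ components of $\pi$ lie in $(0,1)$. If none does, then $\|y\|_0\le e^Tw$. Otherwise, the number of components equal to one is strictly less than $e^Tw$, and hence at most $\lceil e^Tw\rceil-1$. In both cases the bound on $\|y\|_0$ follows.

In particular $y\in B_\alpha$. By convexity, $(\pi_iu_i-\xi_i)^2$ is at most the bracket in $\Lambda_j(\pi)$. The second inequality in (2) therefore gives $\phi_j(y)\le\Lambda_j(\pi)\le\Lambda_j(w)$. ■

The second lemma chooses $\xi$ and $w$ so that the upper models lie below the lower ones. For $(x,z)\in\mathcal R$, let $\Xi(x,z)\subset B$ be the set of all $\xi$ such that
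$$\xi_i=0\ \text{ if }\kappa z_i<1,\qquad\xi_i\in\mathrm{conv}\{0,x_i\}\ \text{ if }\kappa z_i=1,\qquad\xi_i=x_i\ \text{ if }\kappa z_i>1.$$

**Lemma 3.2** *Let Assumption 2.1 and (3) hold. Let $(x,z)\in\mathcal P$, $\xi\in\Xi(x,z)$ and $w=\min\{e,\kappa z\}$. Then $\|\xi\|_0\le\kappa s$ and*
$$U_j^\xi(x,w)\le L_j^\xi(x,z)\quad\text{for all }j.$$
*Consequently, Lemma 3.1 yields $y\in B$ with $\|y\|_0\le\lceil\kappa s\rceil+q-1$, $h(y)=0$ and $\phi_j(y)\le L_j^\xi(x,z)$ for all $j$.*

*Proof.* We have $\|\xi\|_0\le|\{i\mid w_i=1\}|\le e^Tw\le\kappa s\le\alpha$. Since $d_{ji}\ge0$, it remains to prove $\kappa Q_i^\xi(x,w)\le Q_i^\xi(x,z)$ for each $i$.

1. If $\kappa z_i<1$, then $\xi_i=0$ and $w_i=\kappa z_i$. Both sides equal $x_i^2/z_i$.
2. If $\kappa z_i>1$, then $\xi_i=x_i$ and $w_i=1$. The left side is $0$ and the right side is $x_i^2(1/z_i-1)\ge0$.
3. If $\kappa z_i=1$, the left side is $\kappa(x_i-\xi_i)^2$ and the right side is $(x_i-\xi_i)^2+(\kappa-1)x_i^2$. The inequality holds because $|x_i-\xi_i|\le|x_i|$. ■

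Although the relaxed point $x$ may be dense, the point $\xi$ is sparse. This is why curvature bounds on $B_\alpha$ are enough.

**Theorem 3.1** *Let Assumption 2.1 and (3) hold. For every target $v$, at least one of the following statements is true.*

1. *Some feasible point $y$ of (1) satisfies $F(y)\le v$.*
2. *There are $\xi\in B$ with $\|\xi\|_0\le\kappa s$, $\lambda\in\mathbb R_+^{r+m}$ and $\mu\in\mathbb R^p$ such that, for every $s$-sparse $x\in B$,*
$$\sum_j\lambda_j\Big[\phi_j(\xi)+\nabla\phi_j(\xi)^T(x-\xi)+\tfrac12\|x-\xi\|_{D_j}^2\Big]+\mu^Th(x)>0.\tag{4}$$

*In the second case, no $s$-sparse feasible point $x$ satisfies $F(x)\le v$.*

*Proof.* Suppose that the first statement fails. We claim that there is a $\kappa s$-sparse $\xi\in B$ such that $\max_jL_j^\xi>0$ on $\mathcal P$. If $\mathcal P$ is empty, take $\xi=0$. Otherwise consider the set-valued mapping of $\mathcal P\times B$ into itself given by
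$$(x,z,\xi)\ \mapsto\ \Big(\underset{\mathcal P}{\operatorname{argmin}}\ \max_jL_j^\xi\Big)\times\Xi(x,z).$$
Its values are nonempty and convex. Its graph is closed, because the models are jointly continuous in $(x,z,\xi)$ and $\Xi$ has closed graph. Kakutani's theorem gives a fixed point $(x,z,\xi)$. If $\max_jL_j^\xi(x,z)\le0$, Lemma 3.2 gives the first statement. So this minimal value is positive, which proves the claim.

The set
$$\{(t,h(x))\mid(x,z)\in\mathcal R,\ e^Tz\le s,\ t_j\ge L_j^\xi(x,z)\ \forall j\}$$
is nonempty, closed and convex. By the claim it does not contain the origin. Hence some linear functional $(\lambda,\mu)$ is positive on it, and $\lambda\ge0$ because $t$ may be increased freely. Taking $z$ to be the indicator vector of the support of $x$ gives (4).

The last assertion holds because, by (2), the $j$th bracket in (4) is at most $\phi_j(x)$. ■

**Remark 3.1** If $\bar x$ is weak Pareto optimal for (1), then a certificate (4) exists for every $v<F(\bar x)$, without any CQ. It uses gradients at a single point. Its left side is a separable quadratic, so it can be checked by $n$ one-dimensional minimizations and a sort.

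## 4 Algorithms for MOPCaC

### 4.1 A polynomial-time algorithm

The input consists of the rational data $a,b,v,\kappa,s,D_j$, the affine functions, a tolerance $\varepsilon>0$, and a number $\Gamma$. This number bounds the absolute values of the components of $F$ and $g$, and of their partial derivatives, on $B$. An oracle returns values and gradients to any requested number of digits. *Polynomial time* means polynomial in $n$, $q$ and the encoding length of the input. The dependence on $1/\varepsilon$ and $\Gamma$ is thus through their logarithms.

We use the central-cut ellipsoid method in the following form [11, Theorem 3.2.1]. Let $K$ be a closed convex subset of a given ball, possibly empty. Suppose that each rational query point $\omega$ is answered with a vector $\zeta\ne0$ such that $\zeta^T(\omega'-\omega)\le0$ for all $\omega'\in K$. Then, given a rational $\nu>0$, the method produces in polynomial time an ellipsoid of volume at most $\nu$ that contains $K$.

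**Theorem 4.1** *Let Assumption 2.1 and (3) hold. There is a deterministic polynomial-time algorithm that either correctly asserts that $v$ is not $s$-attainable, or returns $y\in B$ with*
$$\|y\|_0\le\lceil\kappa s\rceil+r+m+p-1,\qquad F(y)\le v+\varepsilon e,\qquad g(y)\le\varepsilon e,\qquad h(y)=0.$$
*In the affine components of $F$ and $g$, the inequalities hold without $\varepsilon$.*

*Proof.* We first assume that the oracle is exact. If $\mathcal P$ is empty, then $v$ is not $s$-attainable, by Lemma 2.1. Otherwise compute the affine hull of $\mathcal P$ by linear programming, and parametrize it by $d=\dim\mathcal P$ of the coordinates. For $d\ge1$, the polytope then lies in a ball of radius $2^\ell$ and has volume at least $2^{-\ell}$, where $\ell$ is computable and polynomially bounded.

From the input, compute a number $\Gamma'\ge\varepsilon$ with $L_j^\xi\le\Gamma'$ on $\mathcal P$ for all $j$ and all $\xi\in B$. Put $\theta=\varepsilon/(4\Gamma')$. If $v$ is $s$-attainable, take $(x^*,z^*)$ from Lemma 2.1 and set
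$$K=(1-\theta)(x^*,z^*)+\theta\mathcal P\subset\mathcal P.$$
Otherwise set $K=\emptyset$. By convexity,
$$L_j^\xi\le\varepsilon/4\quad\text{on }K,\quad\text{for all }j\text{ and all }\xi\in B_\alpha.\tag{5}$$

Answer a query $\omega=(x,z)$ as follows. If $\omega\notin\mathcal P$, return the normal of a violated inequality. Otherwise let $\xi_i=x_i$ when $\kappa z_i\ge1$, and $\xi_i=0$ when $\kappa z_i<1$. Call the oracle at $\xi$, which belongs to $\Xi(x,z)$.

1. If $\max_jL_j^\xi(\omega)\le\varepsilon/2$, stop and return the point $y$ of Lemma 3.2. It has the required properties, since the models of the affine components are nonpositive on $\mathcal P$.
2. If $L_j^\xi(\omega)>\varepsilon/2$ for some $j$, return a subgradient $\zeta$ of $L_j^\xi$ at $\omega$, expressed in the $d$ coordinates. By (5), $\zeta^T(\omega'-\omega)<0$ for all $\omega'\in K$. In particular, if $\zeta=0$, then $K$ is empty and we stop with the negative answer.

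Subgradients are explicit. For $x_i^2/z_i$ one may take $(2t,-t^2)$, where $t=x_i/z_i$ if $z_i>0$ and $t=0$ otherwise.

If $d=0$, one query settles the matter. Otherwise run the ellipsoid method with $\nu=\theta^d2^{-\ell-1}$. A nonempty $K$ has volume larger than $\nu$. So if the method ends without returning a point $y$, then $v$ is not $s$-attainable.

With an inexact oracle, we request enough digits that the linearization of $\phi_j$ at $\xi$ has error at most $\varepsilon/4$ on $B$. We use the same approximate linearization in $L_j^\xi$, $U_j^\xi$ and $\Lambda_j$. Then (5) holds with $\varepsilon/2$, so the cuts remain valid, and a returned point satisfies $\phi_j(y)\le3\varepsilon/4$. ■

Varying the target approximates the whole front. The second item below compares points under the same cardinality bound.

**Corollary 4.1** *Let Assumption 2.1 hold, let $\alpha\ge q$, and put $s=(\alpha-q+1)/\kappa$. In time polynomial in the input and in $(2+\Gamma/\varepsilon)^r$, one can compute a finite set $\mathcal Y\subset B_\alpha$, on which $h=0$ and $g\le\varepsilon e$, with the following properties.*

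1. *For every $s$-sparse feasible $x^*$, some $y\in\mathcal Y$ satisfies $F(y)\le F(x^*)+2\varepsilon e$.*
2. *If $0$ is feasible, then for every feasible $x^*$ some $y\in\mathcal Y$ satisfies*
$$F(0)-F(y)\ge\frac1\kappa\Big(1-\frac{q-1}\alpha\Big)\big(F(0)-F(x^*)\big)-2\varepsilon e.$$

*Proof.* Apply Theorem 4.1 to every $v\in\varepsilon\mathbb Z^r\cap[-\Gamma,\Gamma+\varepsilon]^r$. An attainable target remains attainable when it is rounded up to this grid. In the first item, $F(x^*)$ is $s$-attainable. In the second, so is $(1-s/\alpha)F(0)+(s/\alpha)F(x^*)$, by Definition 2.1 with the points $0$ and $x^*$. ■

For one objective, the ratio $1/\kappa$ may be compared with the ratio $1-\exp(-1/\kappa)$ known for greedy selection [8].

**Remark 4.1** A Slater-type CQ gives exact feasibility. Let $x^*$ and $\hat x$ be $s$-sparse feasible points, with $F(x^*)\le v$ and $g_l(\hat x)\le-\beta<0$ for all nonaffine $g_l$. For $\tau\in(0,1)$, replace these $g_l$ by $g_l+\tau\beta$, and replace $v$ by $v+2\tau\Gamma e$. The weights $1-\tau$ and $\tau$ on $x^*$ and $\hat x$ show that the new target is $s$-attainable. Theorem 4.1 with $\varepsilon=\tau\beta$ then returns a feasible point of (1) with $F(y)\le v+\tau(2\Gamma+\beta)e$.

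### 4.2 A dimension-free algorithm: common scaling

Let $J\ne\emptyset$ index the nonaffine $\phi_j$, and suppose that $D_j=I$ for $j\in J$. This can be arranged by rescaling whenever these $D_j$ are positive multiples of one positive definite diagonal matrix. A slightly larger support then permits a proximal method whose number of iterations has no explicit dependence on $n$ or $q$.

Fix $\eta\in(0,1/2]$ and put
$$\bar\kappa=\frac{1+\eta}{1-\eta}\,\kappa,\qquad k=\lfloor\bar\kappa s\rfloor,\qquad M=\frac{8\kappa}\eta,\qquad V(x,z)=\sum_i\Big(\frac{x_i^2}{z_i}-x_i^2\Big)\ge0.$$
Starting from $x^0=0$, iteration $t=0,1,\dots$ has three steps.

1. Obtain $\xi^t$ from $x^t$ by keeping $k$ components of largest absolute value (all of them if $k\ge n$) and setting the others to zero.
2. Let $(x^{t+1},z^{t+1})$ minimize over $\mathcal P$ the function
$$\Theta_t(x,z)=\max_{j\in J}L_j^{\xi^t}(x,z)-\frac\eta2V(x,z)+\frac M2\|x-x^t\|^2.$$
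3. Obtain $y^{t+1}$ from Lemma 3.1, applied to $\xi^t$, $x^{t+1}$ and $w=\min\{e,\bar\kappa z^{t+1}\}$.

**Theorem 4.2** *Let Assumption 2.1 hold with $D_j=I$ for $j\in J$, and let $\alpha\ge\lceil\bar\kappa s\rceil+q-1$. Let $v$ be $s$-attainable, with $x^*$ as in Lemma 2.1. Then every $y^t$ lies in $B$, has at most $\lceil\bar\kappa s\rceil+q-1$ nonzero components, and satisfies the affine conditions exactly. Within*
$$2+\frac{9\kappa}{\eta^2}\ln\Big(1+\frac{4\kappa\|x^*\|^2}{\eta\varepsilon}\Big)$$
*iterations, one of these points satisfies $\phi(y^t)\le\varepsilon e$.*

*Proof.* Write $(x,z)=(x^{t+1},z^{t+1})$. The first assertion follows from Lemma 3.1, since $e^Tw\le\bar\kappa s$.

At most $k$ components of $w$ equal one. So the distance from $x$ to the set of $k$-sparse vectors is at most $\sqrt\Delta$, where $\Delta=\sum_{w_i<1}x_i^2$. Since $\xi^t$ is a nearest point of that set to $x^t$, we get $\|x-\xi^t\|\le\sqrt\Delta+2\|x-x^t\|$. Hence
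$$\|x-\xi^t\|^2\le(1+\eta)\Delta+\frac8\eta\|x-x^t\|^2.\tag{6}$$
If $0<w_i<1$, then $w_i=\bar\kappa z_i$, and
$$(1+\eta)(\kappa-1)+\kappa\Big(\frac1{w_i}-1\Big)\le(1+\eta)\Big(\frac\kappa{w_i}-1\Big)\le(1-\eta)\Big(\frac1{z_i}-1\Big).$$
Multiply by $x_i^2$ and sum. The other indices contribute nothing to $\Delta$ or to $V(x,w)$, so
$$(1+\eta)(\kappa-1)\Delta+\kappa V(x,w)\le(1-\eta)V(x,z).\tag{7}$$
By (6) and (7), for $j\in J$,
$$
\begin{aligned}
2\big[U_j^{\xi^t}(x,w)-L_j^{\xi^t}(x,z)\big]&=(\kappa-1)\|x-\xi^t\|^2+\kappa V(x,w)-V(x,z)\\
&\le M\|x-x^t\|^2-\eta V(x,z).
\end{aligned}
$$
Thus $\max_{j\in J}\phi_j(y^{t+1})\le\Theta_t(x^{t+1},z^{t+1})$.

The function $\Theta_t-\frac{M+\eta}2\|x\|^2$ is convex, being the sum of $\frac{1-\eta}2\sum_ix_i^2/z_i$ and a maximum of affine functions. Minimality therefore gives
$$\Theta_t(x^{t+1},z^{t+1})+\frac{M+\eta}2\|x^{t+1}-x^*\|^2\le\Theta_t(x^*,z^*).$$
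Using Lemma 2.1 and $V\ge0$, we obtain
$$\max_{j\in J}\phi_j(y^{t+1})+\frac{M+\eta}2\|x^{t+1}-x^*\|^2\le\frac M2\|x^t-x^*\|^2.$$
If none of $y^1,\dots,y^T$ meets the tolerance, it follows that
$$\varepsilon<\frac M2\Big(1+\frac\eta M\Big)^{-(T-1)}\|x^*\|^2.$$
Since $\ln(1+\eta/M)\ge\eta/(M+\eta)\ge\eta^2/(9\kappa)$, the bound follows. ■

We finish this section with the two applications proposed in [10]. In mean-variance portfolio selection, $F(x)=(x^T\Sigma x,-\mu^Tx)^T$, $h(x)=e^Tx-1$ and $B=[0,1]^n$. Suppose that the principal submatrices of order at most $2\alpha$ of the correlation matrix have their eigenvalues in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Then Assumption 2.1 holds with $D_1=2\lambda_-\mathrm{Diag}(\Sigma)$ and $\kappa=\lambda_+/\lambda_-$. If $\alpha\ge\lceil\kappa s\rceil+2$, any risk and return available with $s$ assets can be matched in polynomial time with $\lceil\kappa s\rceil+2$ assets, up to $\varepsilon$ in the risk.

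In sparse logistic regression, the objectives are the logistic loss and the squared norm of the coefficients. On a box, Assumption 2.1 holds for some $\kappa$ whenever every set of at most $2\alpha$ feature columns is linearly independent. Condition (3) then reads $\alpha\ge\lceil\kappa s\rceil+1$.

## 5 Sharpness of the sparsity bound

In this section $m=p=0$. We call a function *$\kappa$-conditioned* if it satisfies (2) on all of $\mathbb R^n$ with $D_j=I$. The lower bounds hold even for such functions, and even if the oracle is exact and may be called anywhere in $\mathbb R^n$.

### 5.1 The term $\kappa s$

Let $1\le c\le s$ be integers, and let $n\ge16s^8$ be a perfect square divisible by $s$. Split $\{1,\dots,n\}$ into $s$ equal blocks, and form $S$ by choosing one index from each block, uniformly and independently. Put
$$C_0=[0,1]^n,\qquad C_S=\Big\{w\in C_0\ \Big|\ \sum_{i\in S}w_i\le c+\frac1{\sqrt n}\sum_{i\notin S}w_i\Big\},$$
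$$\psi_S(x)=\frac\kappa2\|x\|^2-e^Tx-\frac{\kappa-1}2\,\mathrm{dist}(x,C_S)^2,\qquad v_0=-\frac s2+\frac{(\kappa-1)(2c+1)}2.$$
Define $\psi_0$ in the same way from $C_0$. Say that $x$ *reveals* $S$ if the projection of $x$ onto $C_0$ is not in $C_S$.

**Lemma 5.1** *The following statements hold.*

1. *The functions $\psi_0$ and $\psi_S$ are $\kappa$-conditioned, and $\psi_S(e_S)\le v_0$.*
2. *We have $\psi_0(x)\ge-\|x\|_0/(2\kappa)$. In particular, $\psi_0(x)\le v_0+1$ implies $\|x\|_0\ge\kappa s-\kappa^2(2c+1)$.*
3. *A fixed $x$ reveals $S$ with probability at most $3n^{-c/4}$. If it does not, then $\psi_S$ and $\psi_0$ have the same value and gradient at $x$.*

*Proof.* 1. For a closed convex set $C$ with projection $P_C$, the function $\frac12\mathrm{dist}(\cdot,C)^2$ is convex and has the $1$-Lipschitz gradient $x-P_C(x)$. This gives the first claim. The distance from $e_S$ to the half-space defining $C_S$ gives
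$$\mathrm{dist}(e_S,C_S)^2\ge\frac{(s-c)^2}{s+1}\ge s-2c-1,$$
and so $\psi_S(e_S)\le v_0$.

2. The function $\psi_0$ is a sum of identical convex functions of one variable. Each vanishes at $0$ and has its minimum $-1/(2\kappa)$ at $1/\kappa$. Hence $\psi_0(x)\le v_0+1$ implies
$$\|x\|_0\ge\kappa\big(s-(\kappa-1)(2c+1)-2\big)\ge\kappa s-\kappa^2(2c+1).$$

3. Let $w=P_{C_0}(x)$. If $w\in C_S$, then $P_{C_S}(x)=w$, so the values and gradients agree. If $e^Tw>2s\sqrt n$, then $w\in C_S$ for every $S$. Otherwise put $t=n^{1/4}\ge2s^2$. Using $t^{w_i}\le1+tw_i$ and the independence of the blocks,
$$\mathbb E\,t^{\sum_{i\in S}w_i}\le\exp\Big(\frac{ts}n\,e^Tw\Big)\le\exp\Big(\frac{2s^2}t\Big)<3.$$
Revealing requires $\sum_{i\in S}w_i>c$, so Markov's inequality completes the proof. ■

**Theorem 5.1** *Let $\kappa\ge1$, and let $c,s,n$ be as above. Consider a randomized algorithm that makes at most $T$ calls to the oracle. Suppose that, for every $\kappa$-conditioned $f$ taking a value at most $v_0$ at some $s$-sparse point of $[0,1]^n$, it returns with probability at least $1/2$ a point $y$ with*
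$$f(y)\le v_0+1,\qquad\|y\|_0<\kappa s-\kappa^2(2c+1).$$
*Then $T+1\ge n^{c/4}/6$.*

*Proof.* Fix the random choices of the algorithm and run it on $\psi_0$. Its queries and its output $y$ are at most $T+1$ points, and they do not depend on $S$. If none of them reveals $S$, then the run on $\psi_S$ is identical and $\psi_S(y)=\psi_0(y)$. By item 2 of Lemma 5.1, that run fails. So the probability of success, averaged over $S$, is at most $3(T+1)n^{-c/4}$. ■

An algorithm with polynomially many oracle calls can therefore improve on $\kappa s$ only by a constant, which depends on $\kappa$ and on the degree of the polynomial. The same functions show that the ratio $1/\kappa$ in Corollary 4.1 is asymptotically optimal. Indeed, an $s$-sparse point that does not reveal $S$ has value at least $-s/(2\kappa)$, while $v_0=-s/2+O(1)$.

### 5.2 The sum $\kappa s+r$

We use a theorem of Guruswami and Raghavendra [12]. For each fixed $\delta'\in(0,1/2)$, given $N$ linear equations with integer coefficients, it is NP-hard to distinguish the following cases:

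- (Yes) some integer vector satisfies at least $(1-\delta')N$ of the equations;
- (No) no real vector satisfies more than $\delta'N$ of them.

**Theorem 5.2** *Fix rational numbers $\kappa\ge1$, $\theta>0$ and $\delta\in(0,1)$. Consider instances with $r$ objectives, all $\kappa$-conditioned, with $B=[-1,1]^n$ and $s=\lceil\theta r\rceil$, in which some $s$-sparse $x^*\in B$ satisfies $F(x^*)\le v$. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $1/2$ on every such instance, a point $y$ with*
$$F(y)\le v+\tfrac12e,\qquad\|y\|_0\le(1-\delta)(\kappa s+r).$$

*Proof.* Suppose that such an algorithm exists. Put $\delta'=\min\{\theta/2,\ \delta/(2\kappa+2)\}$, and let $A\zeta=\beta$ be a system as above, of encoding length $E$. By repeating all equations we may assume that $N$ exceeds any given constant.

Let $H$ be the orthogonal projector onto the orthogonal complement of the range of $A$. Put $r=N+1$ and define affine functions of $u\in\mathbb R^N$ by
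$$\ell_j(u)=\big(H(u-\beta)\big)_j\quad(j\le N),\qquad\ell_r=-\sum_{j\le N}\ell_j.$$
Then $\max_j\ell_j(u)\ge0$, with equality exactly when $u$ is a residual $\beta-A\zeta$.

In the Yes case, the satisfied subsystem has a rational solution of polynomial encoding length. We divide $\beta$ in advance by a sufficiently large integer of polynomial length, which does not change which subsystems are solvable over the reals. There is then a residual $u^*$ with $\|u^*\|_0\le\delta'N$ and $\|u^*\|\le1$.

In the No case, fix a support of size less than $(1-\delta')N$ and minimize $\max_j\ell_j$ over the vectors supported there. This is a linear program with positive value. The standard bounds on solutions of rational linear programs give a number $\rho>0$, computable in polynomial time from $A$ and $\beta$, such that in the No case
$$\|u\|_0<(1-\delta')N\quad\Longrightarrow\quad\max_j\ell_j(u)\ge\rho.\tag{8}$$

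Now put $s=\lceil\theta r\rceil$, $s_1=s-\lfloor\delta'N\rfloor\ge\theta N/2$ and $n_1=(4s_1^4E)^2$. Take $\psi_S$, $\psi_0$ and $v_0$ from Section 5.1, with $s_1,n_1$ in place of $s,n$, and with a constant $c$ chosen below. On $\mathbb R^{n_1}\times\mathbb R^N$ define
$$f_j(x,u)=\psi_S(x)+\frac12\|u\|^2+\frac{n_1+2}\rho\,\ell_j(u),\qquad v_j=v_0+\frac12.$$
These functions are $\kappa$-conditioned. They admit a bound $\Gamma$ of polynomial encoding length that does not depend on $S$. The running time of the algorithm on them is thus at most $n_1^{c_0}$, for an integer $c_0$ independent of $c\le s_1$. Choose $c=4c_0+4$. For large $N$ we have $c\le s_1$ and $v_0\le0$.

Run the algorithm for at most $n_1^{c_0}$ steps, answering its queries with $\psi_0$ in place of $\psi_S$. This takes polynomial time. Accept if it outputs $(x,u)$ with $\|u\|_0<(1-\delta')N$ and $\max_j\ell_j(u)<\rho$. By (8), we never accept in the No case.

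In the Yes case, $(e_S,u^*)$ is an $s$-sparse point of $B$ that meets the target, for every $S$. By Lemma 5.1, the probability that the $x$-part of a query or of the output of our run reveals $S$ is at most $6/n_1\le1/4$. So with probability at least $1/4$, our run coincides with a successful run on the true instance, and its output satisfies
$$\psi_0(x)+\frac{n_1+2}\rho\max_j\ell_j(u)\le v_0+1\le1.$$
Since $\psi_0\ge-n_1/2$, this gives $\max_j\ell_j(u)<\rho$. It also gives $\psi_0(x)\le v_0+1$, and hence $\|x\|_0\ge\kappa s_1-\kappa^2(2c+1)$. Therefore
$$
\begin{aligned}
\|u\|_0&\le(1-\delta)(\kappa s+r)-\kappa s_1+\kappa^2(2c+1)\\
&\le(1-\delta+\kappa\delta')N+1+\kappa^2(2c+1).
\end{aligned}
$$
For large $N$ this is less than $(1-\delta')N$, because $(\kappa+1)\delta'\le\delta/2$. We thus accept with probability at least $1/4$, which implies NP = RP. ■

Since $\theta$ is arbitrary, the two terms add at every fixed ratio of $s$ to $r$. They have different origins. The next result, based on Maurey's sampling argument, shows that for $\kappa$-conditioned objectives the term $r$ disappears if only oracle calls are counted.

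**Proposition 5.1** *Let all objectives be $\kappa$-conditioned, let $s\le n$ be a positive integer, and suppose that some $s$-sparse $x^*\in B$ satisfies $F(x^*)\le v$. With unlimited computation and at most*
$$1+(n+1)s\ln\big(n(1+s\Gamma\|b-a\|_\infty/\varepsilon)\big)$$
*calls to an exact oracle, one can find $y\in B$ with $\|y\|_0\le\lceil\kappa\rceil s$ and $F(y)\le v+\varepsilon e$.*

*Proof.* Let $\mathcal N$ consist of the $s$-sparse points of $B$ whose components are multiples of $\varepsilon/(s\Gamma)$. It has at most $\big(n(1+s\Gamma\|b-a\|_\infty/\varepsilon)\big)^s$ elements. Rounding $x^*$ toward zero gives one with $\phi\le\varepsilon e$.

By the centerpoint theorem [17, Theorem 1.4.2], there is a point $\xi$ such that every closed half-space containing $\xi$ contains at least $|\mathcal N|/(n+1)$ points of $\mathcal N$. Call the oracle at $\xi$, and keep only those $x\in\mathcal N$ with
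$$\phi_j(\xi)+\nabla\phi_j(\xi)^T(x-\xi)+\tfrac12\|x-\xi\|^2\le\varepsilon\quad\text{for all }j.\tag{9}$$
The rounded point is always kept. If $\xi$ is outside the convex hull of the kept points, then at least a fraction $1/(n+1)$ was discarded, and we repeat with the kept points as $\mathcal N$. Within the stated number of calls, $\xi$ is therefore the mean of a probability distribution on points satisfying (9).

Draw $k=\lceil\kappa\rceil$ independent points $x^1,\dots,x^k$ from this distribution, and let $y$ be their average. Then $\mathbb E\|y-\xi\|^2=\frac1k\mathbb E\|x^1-\xi\|^2$. So some outcome satisfies $\kappa\|y-\xi\|^2\le\frac1k\sum_l\|x^l-\xi\|^2$. For that outcome, averaging (9) and using the second inequality in (2) gives $\phi_j(y)\le\varepsilon$ for every $j$. ■

## 6 Conclusions and Final Remarks

Under known restricted curvature bounds with ratio $\kappa$, any target met by an $s$-sparse feasible point can be met within a tolerance, in polynomial time, with $\lceil\kappa s\rceil+r+m+p-1$ nonzero components. The same comparison of models gives a global multiplier rule without CQs. Under a common scaling, and with a slightly larger support, it also gives a method with a dimension-free linear rate.

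The term $\kappa s$ is optimal up to an additive constant in the oracle model. The sum $\kappa s+r$ cannot be reduced by any constant factor in polynomial time unless NP = RP.

Two questions remain open. Our algorithms use the matrices $D_j$ and the number $\kappa$, and we do not know whether the same bound can be reached without them. Also, the functions in our lower bounds are not quadratic when $\kappa>1$, so the results do not determine the best constant for explicitly given least-squares problems.
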